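\documentclass{article}

\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{One martingale per distribution suffices\\ for admissible online closed testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When hypotheses arrive one at a time, closed testing gives lower confidence bounds on the number of false hypotheses in all finite sets at once. Fischer and Ramdas proved that every coherent online procedure with such a guarantee is matched or improved by the closure of anytime-valid tests that threshold test martingales. Their proof is a chain of four results. We give a direct proof, which attaches one martingale to each distribution and uses it for every intersection hypothesis. The resulting tests are monotone in the intersection, so no conversion between online and anytime-valid tests is needed. We also give a short proof, based on maintaining a single injection, that their \texttt{SeqE-Guard} algorithm computes the closed testing bound exactly. Beyond basic properties of conditional expectation, the only result used without proof is Ville's inequality.
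\end{abstract}

\section{Introduction}

Suppose that hypotheses $H_1,H_2,\ldots$ are examined in turn, and that at each time $t$ an analyst may ask how many hypotheses in a set $S\subseteq\{1,\ldots,t\}$ are false. An online true discovery procedure answers with a lower bound $\bd(S)$ computed from the data seen so far. With probability at least $1-\alpha$, all of its answers must be correct, so the analyst is free to select $S$ after seeing the data.

Closed testing produces such bounds from tests of the intersection hypotheses \citep{GW,GS}. Offline, it produces all the admissible ones \citep{GHS}. Online, the intersection tests must also fit together over time \citep{FBB}. The main result of \citet{FR} is that every admissible coherent online procedure is the closure of anytime-valid tests built from test martingales, and hence from sequential e-values. They also introduced \texttt{SeqE-Guard}, an exact shortcut for the closure of running products of e-values. This paper simplifies the proofs of both results. Supplementary Material~\ref{sec:related} discusses earlier work and the ideas we borrow from it.

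\subsection{Our contribution}

The two theorems below are due to \citet{FR}. Our contribution lies in the proofs, which use none of their intermediate results.

\paragraph{A direct proof of the main theorem.}
The original argument turns the procedure into intersection tests, these into anytime-valid tests, and these into one martingale for each pair of an intersection $I$ and a distribution $\PP$. The tests obtained from those martingales are then made compatible by an infimum over all future extensions of $I$ \citep[Theorems~2.1--2.3 and Fact~1]{FR}. We instead apply the Doob martingale construction of \citet{RRLK} once for each $\PP$, to the event that the procedure ever errs under $\PP$. This event does not depend on $I$, so compatibility is automatic and the intermediate conversions disappear.

\paragraph{A short proof for the shortcut.}
The original proof for \texttt{SeqE-Guard} locates a critical time for each competing index set, splits the set into blocks, and appeals to the optimality of greedy deletion under nested cardinality constraints. We replace these steps by one invariant: the queried indices of any unrejected set can be matched to distinct retained indices whose e-values are no larger.

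\subsection{Paper outline}

Section~\ref{sec:main} fixes the setting and proves the main theorem. Section~\ref{sec:seq} treats \texttt{SeqE-Guard} and does not depend on that theorem. Section~\ref{sec:discussion} concludes.

\section{Online true discovery bounds and test martingales}\label{sec:main}

We first collect the definitions, following \citep{FR}. Fix $\alpha\in(0,1)$, a filtration $(\cF_t)_{t\geq0}$ with $\cF_0$ trivial, and a set $\cP$ of distributions on $\cF_\infty=\sigma(\bigcup_t\cF_t)$. The hypotheses are sets $H_i\subseteq\cP$ for $i\in\NN$. Write
\[
[t]=\{1,\ldots,t\},\qquad H_I=\bigcap_{i\in I}H_i,\qquad I_0^{\PP}=\{i\in\NN:\PP\in H_i\}.
\]
The letters $S,T$ denote finite subsets of $\NN$, with $\max\emptyset=0$, while $I,J$ denote arbitrary subsets.

\subsection{Coherent online procedures}

Let $\bd(S)$ be a nonnegative integer-valued, $\cF_{\max S}$-measurable random variable for each $S$, with $\bd(\emptyset)=0$. The events that $\bd$ errs under $\PP$ by time $t$, and at some time, are
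\[
B_t^{\PP}=\bigl\{\bd(S)>|S\setminus I_0^{\PP}|\text{ for some }S\subseteq[t]\bigr\}\in\cF_t,
\qquad B^{\PP}=\bigcup_t B_t^{\PP}.
\]
We call $\bd$ an \emph{online true discovery procedure} if $\PP(B^{\PP})\leq\alpha$ for every $\PP\in\cP$. It is \emph{coherent} if
\begin{equation}\label{eq:coherent}
\bd(S)+\bd(T)\leq\bd(S\cup T)\leq\bd(S)+|T|\qquad\text{for disjoint }S,T.
\end{equation}
It is \emph{admissible} if every online true discovery procedure $\bd'\geq\bd$ equals $\bd$ almost surely under each $\PP\in\cP$. Our statements about admissible coherent procedures also hold if only coherent competitors $\bd'$ are allowed.

\subsection{Closed procedures}

An \emph{intersection test} is an indicator $\phi_I$ with $\PP(\phi_I=1)\leq\alpha$ for all $\PP\in H_I$. We always take $\phi_\emptyset=0$. The \emph{closure} of a family $\bphi=(\phi_I)_{I\subseteq\NN}$ of such tests is
\begin{equation}\label{eq:closure}
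\bd^{\bphi}(S)=\min\{|S\setminus I|:\phi_I=0\}.
\end{equation}
The family is \emph{online} if each $\phi_I$ is $\cF_{\sup I}$-measurable, and \emph{increasing} if $\phi_{I\cap[t]}\leq\phi_I$ for all $I$ and $t$. When both hold, $\bd^{\bphi}$ is called an \emph{online closed procedure}.

Such a closure is a coherent online true discovery procedure, for three standard reasons. First, it can err under $\PP$ only if $\phi_{I_0^{\PP}}=1$. Second, each function $S\mapsto|S\setminus I|$ satisfies \eqref{eq:coherent}, and both inequalities pass to minima. Third, for an increasing family the minimum in \eqref{eq:closure} may be restricted to $I\subseteq[\max S]$, so it is $\cF_{\max S}$-measurable.

\subsection{One martingale per distribution recovers every coherent procedure}

An \emph{anytime-valid test} for $H_I$ is a sequence of $\cF_i$-measurable indicators $(\psi_i^I)_{i\in I}$ such that $\sup_{i\in I}\psi_i^I$ is an intersection test. A \emph{test martingale} for $\PP$ is a nonnegative $\PP$-martingale $(M_t)_{t\geq0}$ with $M_0=1$. It is almost surely the running product of the ratios $M_t/M_{t-1}$, with $0/0=1$. These have conditional mean one and are therefore sequential e-values for $\PP$. Ville's inequality \citep{Ville} states that a nonnegative $\PP$-supermartingale with $M_0=1$ satisfies
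\[
\PP(M_t\geq1/\alpha\text{ for some }t)\leq\alpha.
\]

Given a test martingale $M^{\PP}$ for each $\PP\in\cP$, we reject $H_I$ once all of its members have been ruled out:
\begin{equation}\label{eq:tests}
\psi_i^I=\inf_{\PP\in H_I}\ \max_{j\in I\cap[i]}\one\{M_j^{\PP}\geq1/\alpha\}\quad(i\in I),
\qquad
\phi_I=\sup_{i\in I}\psi_i^I .
\end{equation}
Here an empty infimum is $1$ and an empty supremum is $0$. As is done implicitly in \citep{FR}, we treat infima over distributions as measurable. Remark~\ref{rem:measurable} shows how to state the conclusion about admissible procedures without this convention.

\begin{theorem}[\citet{FR}]\label{thm:main}
Let $\bd$ be a coherent online true discovery procedure. There are test martingales $M^{\PP}$, $\PP\in\cP$, for which \eqref{eq:tests} defines anytime-valid tests $(\psi_i^I)_{i\in I}$ and an increasing online family $\bphi$ of intersection tests with $\bd^{\bphi}\geq\bd$. In particular, if $\bd$ is admissible, then $\bd=\bd^{\bphi}$ almost surely under every $\PP\in\cP$.
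\end{theorem}

\begin{proof}
Since $B_t^{\PP}\in\cF_t$ and $B_t^{\PP}\subseteq B^{\PP}$, we can choose a $[0,1]$-valued version of $\PP(B^{\PP}\mid\cF_t)$ that equals $1$ everywhere on $B_t^{\PP}$. Put
\[
M_t^{\PP}=\frac{\PP(B^{\PP}\mid\cF_t)}{\alpha}+\left(1-\frac{\PP(B^{\PP})}{\alpha}\right).
\]
The constant in parentheses is nonnegative. Hence $M^{\PP}$ is a test martingale for $\PP$, and $M_t^{\PP}\geq1/\alpha$ on $B_t^{\PP}$.

The indicator $\psi_i^I$ uses the martingales only up to time $i$. If $\phi_I=1$ and $\PP\in H_I$, then $M^{\PP}$ reaches $1/\alpha$. By Ville's inequality, $(\psi_i^I)_{i\in I}$ is therefore anytime-valid and $\bphi$ is an online family of intersection tests. Enlarging $I$ shrinks $H_I$ and enlarges the range of the maximum in \eqref{eq:tests}, so
\begin{equation}\label{eq:monotone}
\psi_i^I\leq\psi_i^J\qquad\text{for }i\in I\subseteq J.
\end{equation}
In particular, $\bphi$ is increasing.

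Finally, suppose that $\bd(T)>0$ for some $T\subseteq I$, and let $i=\max T$. Then $B_i^{\PP}$ occurs for every $\PP\in H_I$, which gives $\psi_i^I=1$. Thus $\phi_I=0$ forces $\bd(S\cap I)=0$ for every $S$, and coherence yields
\begin{equation}\label{eq:dominate}
\bd(S)\leq\bd(S\cap I)+|S\setminus I|=|S\setminus I|.
\end{equation}
Minimizing over all $I$ with $\phi_I=0$ gives $\bd(S)\leq\bd^{\bphi}(S)$.
\end{proof}

The proof is complete at this point. The following remarks compare the statement with its original formulation and record two extensions.

\begin{remark}[Relation to the original formulation]\label{rem:original}
In \citep{FR}, the intersection test is the infimum of $\sup_{i\in I}\psi_i^J$ over all sets $J$ that extend $I$ by later indices. By \eqref{eq:monotone}, this infimum is attained at $J=I$. So $\bd^{\bphi}$ is exactly the procedure that their construction assigns to our martingales.

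Their statements about the tests implicit in $\bd$ follow too. The last paragraph of the proof gives $\one\{\bd(I\cap[i])>0\}\leq\psi_i^I$ for $i\in I$, so these indicators form an anytime-valid test. A coherent $\bd$ is monotone, so their supremum is
\[
\phi_I^*=\one\{\bd(T)>0\text{ for some }T\subseteq I\}.
\]
The family $\bphi^*$ is increasing and online, and $\bd^{\bphi^*}\geq\bd$ by \eqref{eq:dominate}. If $\bd$ is itself the closure of a family $\bphi'$, then $\phi_I^*\leq\phi_I'$ by \eqref{eq:closure}, and so $\bd^{\bphi^*}=\bd$. Hence every online closed procedure, admissible or not, is exactly a closure of anytime-valid tests.
\end{remark}

\begin{remark}[Measurability]\label{rem:measurable}
The infimum in \eqref{eq:tests} can fail to be measurable when $H_I$ is uncountable. The inequality $\bd^{\bphi}\geq\bd$ holds pointwise regardless. For admissible coherent $\bd$, the representation holds in every model if the infimum is read as a greatest measurable lower bound, in the following sense.

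Fix $T\neq\emptyset$. Consider the $\cF_{\max T}$-measurable indicators $\chi$ such that
\[
\chi\leq\max_{j\in T}\one\{M_j^{\PP}\geq1/\alpha\}\qquad\PP\text{-almost surely for every }\PP\in H_T.
\]
The proof shows that $\phi_T^*$ is one of them. Given any such $\chi$, put $\phi_I'=\max(\phi_I^*,\chi\one\{T\subseteq I\})$. This family is online and increasing, and it has level $\alpha$ by Ville's inequality. Moreover, $\bd^{\bphi'}\geq\bd^{\bphi^*}\geq\bd$ and $\bd^{\bphi'}(T)\geq\chi$. Admissibility now gives $\bd=\bd^{\bphi^*}$ and $\chi\leq\phi_T^*$, almost surely under each $\PP\in\cP$. So the greatest measurable lower bounds exist, they are the $\phi_T^*$, and their closure is $\bd$.
\end{remark}

\begin{remark}[Incoherent procedures]
The proof of Theorem~\ref{thm:main} uses coherence only in \eqref{eq:dominate}. For any online true discovery procedure with $\bd(S)\leq|S|$, the same martingales define
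\[
\tilde{\bd}(S)=\min\bigl\{|S\setminus I_0^{\PP}|:\PP\in\cP,\ M_{\max S}^{\PP}<1/\alpha\bigr\},
\]
with value $|S|$ if no $\PP$ qualifies. Under the same measurability convention, $\tilde{\bd}$ is an online true discovery procedure by Ville's inequality. For every qualifying $\PP$ the event $B_{\max S}^{\PP}$ does not occur, so $\tilde{\bd}\geq\bd$. Thus admissible incoherent procedures also arise from test martingales.
\end{remark}

\section{The exact shortcut for sequential e-values}\label{sec:seq}

We now turn to the computational result of \citep{FR}. Let $E_1,E_2,\ldots$ be sequential e-values: $E_t$ is nonnegative and $\cF_t$-measurable, and $\mathbb{E}_{\PP}[E_t\mid\cF_{t-1}]\leq1$ for all $\PP\in H_t$. Write $\Pi(S)=\prod_{i\in S}E_i$, with $0\cdot\infty=0$ if infinite values occur. In this section,
\begin{equation}\label{eq:product}
\phi_I=\one\{\Pi(I\cap[t])\geq1/\alpha\text{ for some }t\in I\}.
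\end{equation}
Under $\PP\in H_I$, the process $\Pi(I\cap[t])$ is a nonnegative supermartingale starting at $1$. By Ville's inequality these are intersection tests, and the family is online and increasing by construction. Call $I$ \emph{unrejected} if $\phi_I=0$. Equivalently, $\Pi(I\cap[t])<1/\alpha$ for every $t\geq0$.

\subsection{The algorithm}

A \emph{query path} starts at $S_0=\emptyset$, and each $S_t$ is either $S_{t-1}$ or $S_{t-1}\cup\{t\}$. The choice may depend on the data. Let
\[
U_t=\{i\in[t]\setminus S_t:E_i<1\},
\]
and note that $U_t$ has the smallest product among all subsets of $[t]\setminus S_t$. \texttt{SeqE-Guard} maintains a set $A_t\subseteq S_t$ of retained indices. It starts from $A_0=\emptyset$ and proceeds as follows at time $t$.
\begin{enumerate}
\item If $t\notin S_t$, set $A_t=A_{t-1}$.
\item If $t\in S_t$, let $A'=A_{t-1}\cup\{t\}$. If $\Pi(A'\cup U_t)<1/\alpha$, set $A_t=A'$. Otherwise, \emph{delete} an index $j\in A'$ with largest e-value, breaking ties arbitrarily, and set $A_t=A'\setminus\{j\}$.
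\item Report the number of deletions so far, $d_t=|S_t|-|A_t|$.
\end{enumerate}

\subsection{Exactness follows from one injection}

\begin{theorem}[\citet{FR}]\label{thm:guard}
For the tests \eqref{eq:product}, we have $d_t=\bd^{\bphi}(S_t)$ for every outcome, query path and time $t$. Consequently, under each $\PP\in\cP$, with probability at least $1-\alpha$ the bound $d_t\leq|S_t\setminus I_0^{\PP}|$ holds for all times and all query paths at once.
\end{theorem}

\begin{proof}
By \eqref{eq:closure}, we must show that the maximum of $|I\cap S_t|$ over unrejected sets $I$ is $|A_t|$. The probability bound is then the guarantee of $\bd^{\bphi}$.

\emph{The maximum is at most $|A_t|$.} Fix an unrejected $I$. Starting with the empty map, we maintain an injection
\[
f:I\cap S_t\to A_t\qquad\text{with}\qquad E_{f(i)}\leq E_i\ \text{ for all }i.
\]
Nothing changes when $t\notin S_t$. When $t\in S_t$, we add $f(t)=t$ if $t\in I$, so that $f$ maps $I\cap S_t$ into $A'$. This completes the step unless an index $j$ is deleted. In that case $f$ is not onto $A'$, since otherwise
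\[
\Pi(I\cap[t])\geq\Pi(I\cap S_t)\,\Pi(U_t)\geq\Pi(A')\,\Pi(U_t)\geq1/\alpha.
\]
Choose $r\in A'$ outside the image of $f$. If some index is mapped to $j$, map it to $r$ instead. Since $E_r\leq E_j$, this gives the required injection into $A_t$.

\emph{The value $|A_t|$ is attained.} We show by induction that $K_t=A_t\cup U_t$ is unrejected, starting from $K_0=\emptyset$. A deleted index $j$ has $E_j\geq1$, since otherwise every factor of $\Pi(A'\cup U_t)$ would be below $1$. Hence $\Pi(K_t\cap[s])\leq\Pi(K_{t-1}\cap[s])<1/\alpha$ for $s<t$. It remains to bound $\Pi(K_t)$. If $t\notin S_t$, then $\Pi(K_t)\leq\Pi(K_{t-1})$ by the definition of $U_t$. The same inequality holds if $j$ is deleted, because $E_t\leq E_j$. In the remaining case, the algorithm has just checked that $\Pi(K_t)<1/\alpha$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Each proof becomes shorter by establishing a little more than is required. In Theorem~\ref{thm:main}, sharing the martingales makes the tests monotone under every enlargement of an intersection, whereas online closure asks for this only when later indices are added. In Theorem~\ref{thm:guard}, comparing e-values one by one gives an induction hypothesis that survives a deletion, whereas only a comparison of cardinalities is needed in the end.

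As in \citep{FR}, the martingale representation is a necessary condition for admissibility and not a sufficient one. Its martingales depend on the distribution, and the theorem does not assert that a single martingale serves a whole composite hypothesis.

\begin{thebibliography}{99}

\bibitem[Cheriyan et~al.(2021)]{CRS}
J.~Cheriyan, R.~Ravi and M.~Skutella.
A simple proof of the Moore--Hodgson algorithm for minimizing the number of late jobs.
\emph{Operations Research Letters}, 49(6):842--843, 2021.

\bibitem[Clerico et~al.(2026)]{COI}
E.~Clerico, H.~Ota and M.~Imaizumi.
Local simultaneous true-discovery bounds.
arXiv:2612.07282, 2026.

\bibitem[de~Heide(2026)]{dH}
R.~de~Heide.
Dynamic $e$-closure for online hypotheses with any-time-valid evidence: closure principles and projective mergers.
arXiv:2608.09927, 2026.

\bibitem[Finner and Strassburger(2002)]{FS}
H.~Finner and K.~Strassburger.
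The partitioning principle: a powerful tool in multiple decision theory.
\emph{The Annals of Statistics}, 30(4):1194--1213, 2002.

\bibitem[Fischer et~al.(2024)]{FBB}
L.~Fischer, M.~Bofill Roig and W.~Brannath.
The online closure principle.
\emph{The Annals of Statistics}, 52(2):817--841, 2024.

\bibitem[Fischer and Ramdas(2024)]{FR}
L.~Fischer and A.~Ramdas.
Admissible online closed testing must employ e-values.
arXiv:2407.15733, 2024.

\bibitem[Genovese and Wasserman(2006)]{GW}
C.~R. Genovese and L.~Wasserman.
Exceedance control of the false discovery proportion.
\emph{Journal of the American Statistical Association}, 101(476):1408--1417, 2006.

\bibitem[Goeman et~al.(2021)]{GHS}
J.~J. Goeman, J.~Hemerik and A.~Solari.
Only closed testing procedures are admissible for controlling false discovery proportions.
\emph{The Annals of Statistics}, 49(2):1218--1238, 2021.

\bibitem[Goeman and Solari(2011)]{GS}
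J.~J. Goeman and A.~Solari.
Multiple testing for exploratory research.
\emph{Statistical Science}, 26(4):584--597, 2011.

\bibitem[Kleinberg and Tardos(2006)]{KT}
J.~Kleinberg and \'E.~Tardos.
\emph{Algorithm Design}.
Addison-Wesley, 2006.

\bibitem[Koning(2026)]{K}
N.~W. Koning.
Axioms for validity: from tests, e-values and p-values to decisions.
arXiv:2605.28429, 2026.

\bibitem[Koning and van Meer(2025)]{KvM}
N.~W. Koning and S.~van Meer.
Anytime validity is free: inducing sequential tests.
arXiv:2501.03982, 2025.

\bibitem[Menezes and Plaxton(2026)]{MP}
D.~M. Menezes and C.~G. Plaxton.
Moore's greedy algorithm for minimizing the number of late jobs: structure and implementation.
arXiv:2607.16347, 2026.

\bibitem[Moore(1968)]{Moore}
J.~M. Moore.
An $n$ job, one machine sequencing algorithm for minimizing the number of late jobs.
\emph{Management Science}, 15(1):102--109, 1968.

\bibitem[Ramdas et~al.(2020)]{RRLK}
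A.~Ramdas, J.~Ruf, M.~Larsson and W.~M. Koolen.
Admissible anytime-valid sequential inference must rely on nonnegative martingales.
arXiv:2009.03167, 2020.

\bibitem[Ville(1939)]{Ville}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.

\end{thebibliography}

\clearpage
\begin{center}
{\Large\bfseries Supplementary material}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}

\section{Related literature}\label{sec:related}

The proofs draw on closed testing, anytime-valid inference and scheduling.

Comparing a coherent procedure with a closure, as in \eqref{eq:dominate}, goes back to \citet{GHS}. The online version is Theorem~2.1 of \citet{FR}, who also introduced the tests $\bphi^*$ of Remark~\ref{rem:original} in this setting. For finitely many hypotheses, \citet[Sections~3 and~4]{COI} give an equally brief form of the comparison and recover that theorem. They also use error events as intersection tests and study incoherent procedures. Their derivation concerns the closure step and does not supply the martingale representation.

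The Doob martingale of a rejection event is the device by which \citet{RRLK} proved that admissible sequential tests rely on martingales. It is used in \citep[Fact~1]{FR}, and \citet{KvM} develop it into a method for constructing tests. We normalize it by adding a constant, which avoids dividing by a rejection probability that may be zero. Working with individual distributions rather than intersections is in the spirit of the partitioning principle \citep{FS}. At a fixed time, \citet[Section~7.1]{K} obtains one e-value per distribution from the loss of a multiple testing procedure. Over time, \citet{dH} proves necessity results using normalized loss processes, which are monotone in the intersection. These are e-processes and need not be martingales; their analogue here is $\one_{B_t^{\PP}}/\alpha$. What we add is the observation that one Doob martingale per distribution keeps this monotonicity, and so proves the whole theorem of \citep{FR} in one step.

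\texttt{SeqE-Guard} is closely related to the Moore--Hodgson algorithm for minimizing the number of late jobs \citep{Moore}. Suppose that all e-values are positive and finite, and that the queried ones exceed $1$. Regard each queried index $t$ as a job of length $\log E_t$ that must finish strictly before $\log(1/\alpha)-\log\Pi(U_t)$. The two algorithms then coincide. The simplest earlier optimality proof known to us is that of \citet{CRS}. It modifies an optimal schedule so that it omits the first deleted job, verifies that the modified schedule is feasible, and inducts on a smaller instance. Our argument never modifies the competing set and consults just one of its constraints at each deletion. It also needs no separate reduction for queried e-values below $1$, which would be jobs of negative length.

The termwise dominance expressed by our injection is known in scheduling. \citet[Section~4]{MP} derive it for Moore's shortest-job-first algorithm as a consequence of optimality. We use it as the induction hypothesis, following the textbook pattern in which a greedy algorithm is shown to stay ahead \citep[Section~4.1]{KT}. The Moore--Hodgson algorithm has many published proofs, and we make no claim that this invariant is new in that literature.

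\end{document}
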